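# A SINGLE-SAMPLE, SINGLE-PROJECTION ALGORITHM FOR NON-LIPSCHITZ STOCHASTIC VARIATIONAL INEQUALITIES WITH MERELY INTEGRABLE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezeora, Nwawuru and Yao proved almost sure convergence of a single-projection method for pseudomonotone stochastic variational inequalities. They assume Lipschitz sample operators, finite variance and growing batches. We remove all three assumptions with an iteration that uses one sample, one operator evaluation and one projection per step. The operator may be set-valued and may grow arbitrarily fast. If the solution set is bounded, the iterates approach it almost surely under local uniform integrability alone. For continuous sample operators with locally integrable envelopes, the samples need only be stationary and ergodic. For independent samples with any prescribed superlinear moment, the iterates converge almost surely to the solution nearest to the starting point, even if the solution set is unbounded. We also determine what first moments allow: a family of problems admits a method converging to a solution under every integrable sampling law if and only if its solution map has a continuous selection. Neither the boundedness in the first result nor the extra moment in the second can be removed by any algorithm.

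**Keywords.** Stochastic variational inequality; Stochastic approximation; Heavy-tailed noise; Ergodic sampling; Continuous selection.

## 1. Introduction

Let $X\subset\mathbb R^n$ be nonempty, closed and convex, let $\xi$ be a random element of a measurable space $\Xi$, and let $f:X\times\Xi\to\mathbb R^n$ be jointly measurable with mean $F(x)=\mathbb E[f(x,\xi)]$. The stochastic variational inequality (SVI) asks for $x^\star\in X$ with

$$\langle F(x^\star),x-x^\star\rangle\ge0,\qquad\forall x\in X.\tag{1.1}$$

It describes optimality and equilibrium conditions whose data can only be sampled. A first moment is enough to state (1.1), and our question is how much more is needed to solve it.

The basic stochastic approximation scheme is

$$x_{k+1}=\Pi_X\big(x_k-\lambda_kf(x_k,\xi_k)\big).\tag{1.2}$$

Jiang and Xu [2] proved its almost sure (a.s.) convergence under strong monotonicity and related conditions. Extragradient and forward-backward-forward methods for pseudomonotone problems were developed in [3–6]. The methods of [4–6] control the noise by minibatches, and [4] also treats Hölder continuous sample operators. Ezeora, Nwawuru and Yao [1] combined a single projection with an auxiliary sequence of C-FISTA type. Their main result [1, Theorem 4.6] asserts a.s. convergence to some solution. It assumes independent samples, finite variance, a Lipschitz modulus of $f(\cdot,\xi)$ with moments of all orders, and batch sizes satisfying $\sum_k1/N_k<\infty$.

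These hypotheses have been relaxed separately. Pethick et al. [7] obtain a.s. convergence with a fixed batch size, even for weak Minty problems, using bounded variance and mean-square Lipschitz continuity. Alacaoglu and Kim [8] bound the residual of Lipschitz problems whose variance grows quadratically. Regularization handles non-Lipschitz problems with finite variance when they are monotone [9] or convex–concave [10]. Clipping is used for generalized smooth problems with a sharpness property in [11], and for high-probability bounds under a moment of order $p>1$ in [12]. Nguyen et al. [13] prove a.s. convergence results under a moment of order $p>1$, for Lipschitz maps that have a negative drift or are nonexpansive. They point out that their analysis does not reach $p=1$.

Our iteration starts from the regularized saddle flow of You and Mallada [14]. Without constraints it reads

$$\dot x=-F(x)-(x-z),\qquad\dot z=x-z.\tag{1.3}$$

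Zheng, You and Mallada [15] applied a stochastic discretization of (1.3) to a bilinear problem on compact polyhedra.

**Motivation and contributions.** We keep the condition on solutions in [1, Assumption 3.1(iii)], which follows from pseudomonotonicity. We impose no modulus of continuity and no growth condition, and we use one sample per step.

(a) For bounded solution sets, we prove a.s. convergence to the solution set under integrability assumptions alone, with independent or stationary ergodic samples (Theorem 4.6(a)).

(b) With independent samples and any prescribed superlinear moment, we prove a.s. convergence to the solution nearest to $x_0$ (Theorem 4.6(b)). One fixed choice of parameters covers every problem admitted in [1, Theorem 4.6], and every moment of order $p>1$.

(c) Under strong pseudomonotonicity and a moment of order $p\in(1,2]$, we obtain the a.s. rate $O(k^{-(p-1)/p}\log^3k)$ without knowing $p$ or the modulus (Theorem 4.8).

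(d) We characterize the families of problems for which first moments permit convergence to a point (Theorem 4.11). We also show that no method can remove the boundedness in (a) or the extra moment in (b) (Corollary 4.12).

We know of no earlier result giving (a) or (b) for general pseudomonotone problems, even Lipschitz ones. The closest precedent for (d) is due to Dembo and Peres [16]. They showed that, under first moments alone, two sets of means can be distinguished with finitely many errors exactly when they lie in disjoint open sets. We adapt their Baire category approach to problems with many correct answers. Our convergence theorems concern Algorithm 1 below, not the iteration of [1].

**Organization.** Section 2 collects tools and Section 3 states the assumptions and the method. Section 4 proves convergence, the rate and the sharpness results. Section 5 gives applications and Section 6 concludes.

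## 2. Preliminaries

We write $\Pi_C$ for the Euclidean projection onto a nonempty closed convex set $C$, and $\mathbb B$ for the closed unit ball.

**Definition 2.1.** A map $T:X\rightrightarrows\mathbb R^n$ with compact values is

1. *upper semicontinuous* if, for every $x\in X$ and $\varepsilon>0$, we have $T(y)\subset T(x)+\varepsilon\mathbb B$ for all $y\in X$ near $x$;
2. *pseudomonotone* if $\langle v,y-x\rangle\ge0$ for some $v\in T(x)$ implies $\langle v',y-x\rangle\ge0$ for all $v'\in T(y)$.

**Lemma 2.2** ([20]). *The map $\Pi_C$ is nonexpansive, and $\langle\Pi_C(x)-x,\,y-\Pi_C(x)\rangle\ge0$ for all $x\in\mathbb R^n$ and $y\in C$.*

**Lemma 2.3** (Robbins–Siegmund [21]). *If $v_k\ge0$ is adapted to $\{\mathcal F_k\}$ and $\mathbb E[v_{k+1}\mid\mathcal F_k]\le v_k+r_k$, where $r_k\ge0$ are summable constants, then $v_k$ has a finite limit a.s.*

**Lemma 2.4** (Michael [22]). *Let $\Theta$ be a metric space and let $S:\Theta\rightrightarrows\mathbb R^n$ have nonempty values. Suppose that $\{\theta:S(\theta)\cap B\ne\emptyset\}$ is open for every open $B$. Then there is a continuous $s:\Theta\to\mathbb R^n$ with $s(\theta)\in\overline{\operatorname{conv}}\,S(\theta)$ for all $\theta$.*

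We also need two elementary facts.

**Lemma 2.5.** *Let $a_i,\Gamma_i\ge0$, with $\sum_i\Gamma_i=\infty$ and $\limsup_i(a_{i+1}-a_i)\le0$, and let $\sum_ir_i$ be a convergent real series. Suppose that for every $\eta>0$ there is $c>0$ such that*

$$a_{i+1}\le a_i-c\Gamma_i+r_i$$

*for all large $i$ with $a_i\ge\eta$. Then $a_i\to0$.*

*Proof.* Fix $\eta>0$. We have $a_m<\eta$ infinitely often, since otherwise summation gives $a_i\to-\infty$. For large $i$, let $m=m(i)\le i$ be the last such index, so that $m\to\infty$. If $m<i$, then $a_i\le a_{m+1}+\sum_{j=m+1}^{i-1}r_j\le\eta+o(1)$. Hence $\limsup a_i\le\eta$. □

**Lemma 2.6.** *Let $\{\xi_j\}$ be stationary and ergodic, let $\phi(\xi_0)$ be an integrable random vector, and let $\lambda_j=1/(j+2)$. Almost surely,*

$$\sum_{j=k_i}^{l_i-1}\lambda_j\big(\phi(\xi_j)-\mathbb E\phi(\xi_0)\big)\to0$$

*for all sequences $k_i<l_i$ with $k_i\to\infty$ and $\sup_i\sum_{j=k_i}^{l_i-1}\lambda_j<\infty$.*

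*Proof.* Put $S_j=\sum_{m<j}(\phi(\xi_m)-\mathbb E\phi(\xi_0))$. Birkhoff's theorem gives $\lambda_jS_j\to0$ a.s. Since $\lambda_j-\lambda_{j+1}=\lambda_j\lambda_{j+1}$, the sum over $k\le j<l$ equals

$$\lambda_lS_l-\lambda_kS_k+\sum_{j=k}^{l-1}\lambda_j(\lambda_{j+1}S_{j+1}).$$

The claim follows. □

## 3. Assumptions and the Algorithm

Fix $x_0\in X$ and put $X_\rho=\{x\in X:\|x-x_0\|\le\rho\}$.

**Assumption 3.1.**

(i) $X$ is nonempty, closed and convex.

(ii) $F(x)\in T(x)$ for all $x\in X$, where $T$ is upper semicontinuous with compact convex values.

(iii) The solution set
$$X^*=\{x\in X:\ \exists v\in T(x)\text{ with }\langle v,y-x\rangle\ge0\ \ \forall y\in X\}$$
is nonempty, and $\langle F(y),y-x\rangle\ge0$ for all $x\in X^*$ and $y\in X$.

For continuous $F$ we take $T(x)=\{F(x)\}$, and $X^*$ is the solution set of (1.1). The last inequality in (iii) holds whenever $T$ is pseudomonotone.

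**Assumption 3.2.** The samples $\xi_0,\xi_1,\dots$ each have the law of $\xi$, and one of the following holds.

**(I)** They are independent, and for every $\rho$,
$$\beta_\rho(t):=\sup_{x\in X_\rho}\mathbb E\big[\|f(x,\xi)\|\mathbf 1_{\{\|f(x,\xi)\|>t\}}\big]\to0\quad\text{as }t\to\infty.$$

**(E)** They are stationary and ergodic, every $f(\cdot,\xi)$ is continuous, and $\mathbb E\sup_{x\in X_\rho}\|f(x,\xi)\|<\infty$ for every $\rho$. In this case we use $\lambda_k=1/(k+2)$.

---

**Algorithm 1.** Single-sample, single-projection method

Choose $z_0=x_0\in X$, $R_0>0$, and deterministic $\lambda_k\in(0,\frac12]$, $\tau_k\ge1$, $\gamma_k\in[0,1]$ with

$$\sum_k\lambda_k=\infty,\qquad\sum_k\lambda_k^2\tau_k<\infty,\qquad\tau_k\to\infty,\qquad\gamma_k\to0.\tag{3.1}$$

For $k=0,1,2,\dots$:

1. Evaluate and clip one sample:
$$g_k=\frac{f(x_k,\xi_k)}{\max\{1,\|f(x_k,\xi_k)\|/\tau_k\}}.$$
2. Compute
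$$s_k=(1-\lambda_k)x_k+\lambda_kz_k,\qquad y_k=\Pi_X(s_k-\lambda_kg_k).$$
3. Compute
$$w_k=z_k+\lambda_k(x_k-z_k)+\lambda_k\gamma_k(x_0-z_k).$$
4. If $\|y_k-x_0\|\le R_k$, set $(x_{k+1},z_{k+1},R_{k+1})=(y_k,w_k,R_k)$. Otherwise *restart*: set $(x_{k+1},z_{k+1},R_{k+1})=(x_0,x_0,2R_k)$.

---

A restart does not reset $k$. Since $w_k$ is a convex combination of $z_k,x_k,x_0$, we always have $x_k,z_k\in X_{R_k}$.

The next assumption is used for convergence to a point when the solution is not unique.

**Assumption 3.3.** The samples are i.i.d. There is a nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(t)/t\to\infty$ and

$$\sup_{x\in X_\rho}\mathbb E\,\Phi(\|f(x,\xi)\|)<\infty\qquad\text{for every }\rho.$$

With $\psi(t)=\sup_{s\ge t}s/(1+\Phi(s))$, the parameters satisfy one of the following:

**(R1)** $\sum_k\lambda_k\gamma_k=\infty$ and $\psi(\tau_k)=o(\gamma_k)$;

**(R2)** $\gamma_k\equiv0$ and $\sum_k\lambda_k\psi(\tau_k)<\infty$.

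We have $\psi(t)\to0$ and $s\mathbf 1_{\{s>t\}}\le\psi(t)(1+\Phi(s))$. Thus Assumption 3.3 implies (I), with

$$\beta_\rho(t)\le C_\rho\psi(t).\tag{3.2}$$

**Remark 3.4.** For every such $\Phi$, conditions (3.1) and (R1) hold with

$$\lambda_k=\frac1{k+2},\qquad\tau_k=\sqrt{k+2},\qquad\gamma_k=\min\Big\{1,\sqrt{\psi(\tau_k)}+\frac1{\log(k+3)}\Big\}.$$

Taking instead $\gamma_k=1/\log\log(k+16)$ covers $\Phi(t)=t\log^\alpha(e+t)$ for all $\alpha>0$ at once, and hence every moment of order $p>1$. Assumption 3.1 of [1] makes $F$ continuous and $\mathbb E\|f(x,\xi)\|^2$ locally bounded. This last choice therefore covers all problems in [1, Theorem 4.6].

**Remark 3.5.** The ingredients of Algorithm 1 have earlier sources.

- The coupling of $x_k$ and $z_k$ discretizes (1.3), as in [14, 15].
- Clipping is standard for heavy tails; see [12].
- The pull towards $x_0$ is Halpern's anchoring [17], used for stochastic saddle problems in [10].
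- The restarts are the expanding truncations of Chen and Zhu [18].

In the analysis, averaging the noise over intervals of bounded total stepsize follows Kushner and Clark [19].

## 4. Convergence Analysis

### 4.1. Almost sure convergence

Assumptions 3.1 and 3.2 are in force throughout this subsection. Put

$$\epsilon_k=g_k-F(x_k),\qquad V_k(u)=\|x_k-u\|^2+\|z_k-u\|^2,\qquad h_u(z)=\langle z-x_0,z-u\rangle.$$

By nonexpansiveness, if $x_k,z_k\in X_\rho$, then

$$\|y_k-x_k\|+\|w_k-z_k\|\le\lambda_k(\|g_k\|+5\rho).\tag{4.1}$$

A *window* is an integer interval $I=[k,l)$. Its length and dissipation are

$$\Lambda(I)=\sum_{j\in I}\lambda_j,\qquad D(I)=\sum_{j\in I}\lambda_j\|x_j-z_j\|^2.$$

On a given sample path, a sequence of windows $I_i=[k_i,l_i)$ is *$\rho$-admissible* if $k_i\to\infty$, $\sup_i\Lambda(I_i)<\infty$, and every step $j\in I_i$ has $x_j,z_j\in X_\rho$ and is not a restart. Passing to a subsequence or to subwindows preserves admissibility.

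**Lemma 4.1.** *The set $X^*$ is closed and convex.*

*Proof.* The set $X_M=\{x\in X:\langle F(y),y-x\rangle\ge0\ \forall y\in X\}$ is closed and convex, and contains $X^*$. We show the reverse inclusion.

Let $x\in X_M$ and $y\in X$. Then $\langle F(x+t(y-x)),y-x\rangle\ge0$ for $t\in(0,1]$. Letting $t\to0$ and using upper semicontinuity gives $\max_{v\in T(x)}\langle v,d\rangle\ge0$ for $d=y-x$. This extends to all $d$ in the closed convex cone $K$ generated by $X-x$.

If the compact convex set $T(x)$ missed the dual cone $K^*$, strict separation would give $d\in K^{**}=K$ with $\max_{v\in T(x)}\langle v,d\rangle<0$. Hence $T(x)\cap K^*\neq\emptyset$, that is, $x\in X^*$. □

The next lemma contains the probabilistic part of the argument.

**Lemma 4.2.** *There are constants $M_\rho\ge\sup_{X_\rho}\|F\|$ and an event of probability one on which the following hold for every integer $\rho\ge1$ and every $\rho$-admissible sequence $I_i=[k_i,l_i)$.*

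*(a) $\lambda_k\|g_k\|\mathbf 1_{\{x_k\in X_\rho\}}\to0$.*

*(b) $\sum_{j\in I_i}\lambda_j\|g_j\|\le M_\rho\Lambda(I_i)+o(1)$.*

*(c) With $\kappa_\rho=M_\rho+5\rho$, uniformly over $k_i\le j\le m\le l_i$,*
$$\|x_m-x_j\|+\|z_m-z_j\|\le\kappa_\rho\Lambda([j,m))+o(1).$$

*(d) $\sum_{j\in I_i}\lambda_j\epsilon_j\to0$ and $\sum_{j\in I_i}\lambda_j\langle\epsilon_j,x_j\rangle\to0$.*

*Proof.* It suffices to treat one $\rho$. Part (c) follows from (4.1) and (b), applied to the subwindows on which the left side of (c) exceeds $\kappa_\rho\Lambda([j,m))$ the most.

*Case (I).* Let $M_\rho=\sup_{x\in X_\rho}\mathbb E\|f(x,\xi)\|$, which is finite. Let $\mathbb E_k$ be conditional expectation given $\mathcal F_k=\sigma(\xi_0,\dots,\xi_{k-1})$, and put $\chi_k=\mathbf 1_{\{x_k\in X_\rho\}}$. Write $\epsilon_k=e_k+b_k$ with $e_k=g_k-\mathbb E_kg_k$. On $\{\chi_k=1\}$,

$$\|b_k\|\le\beta_\rho(\tau_k),\qquad\mathbb E_k\|g_k\|\le M_\rho,\qquad\mathbb E_k\|g_k\|^2\le M_\rho\tau_k.\tag{4.2}$$

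Consider the series

$$\sum_k\chi_k\lambda_ke_k,\quad\sum_k\chi_k\lambda_k\langle e_k,x_k\rangle,\quad\sum_k\chi_k\lambda_k\big(\|g_k\|-\mathbb E_k\|g_k\|\big),\quad\sum_k\chi_k\lambda_k^2\|g_k\|^2.\tag{4.3}$$

By (3.1) and (4.2), the first three are $L^2$-bounded martingales and the fourth has finite expectation. So all four converge a.s. The fourth gives (a) and the third gives (b). The first two, together with $\beta_\rho(\tau_k)\to0$, give (d).

*Case (E).* Put $H(\xi)=\sup_{x\in X_\rho}\|f(x,\xi)\|$ and $M_\rho=\mathbb EH$. For integers $m\ge1$, put

$$\phi_m(\xi)=H(\xi)\mathbf 1_{\{H(\xi)>m\}}+\sup\big\{\|f(x,\xi)-f(x',\xi)\|:x,x'\in X_\rho,\ \|x-x'\|<1/m\big\}.$$

By uniform continuity and dominated convergence, $\mathbb E\phi_m\to0$. Apply Lemma 2.6 simultaneously to $H$, to all $\phi_m$, and to $f(a,\cdot)$ for $a$ in a countable dense subset of $X_\rho$. The statement for $H$ gives (b). Applied to one-step windows, it also gives (a).

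For (d), fix $m$ and a finite $1/(2m)$-net of $X_\rho$ in the dense subset. For large $i$, cut $I_i$ into windows of length at most $1/(4m\kappa_\rho)$. Since $\lambda_j\to0$, the number of pieces can be bounded independently of $i$. By (c), on each piece all $x_j$ are at distance less than $1/m$ from one net point $a$. Once $\tau_j\ge m$, we have on that piece

$$\big\|\epsilon_j-(f(a,\xi_j)-F(a))\big\|\le\phi_m(\xi_j)+\mathbb E\phi_m,\qquad|\langle\epsilon_j,x_j-a\rangle|\le\frac{H(\xi_j)+M_\rho}m.$$

By Lemma 2.6, the weighted sum of $f(a,\xi_j)-F(a)$ over each piece tends to zero. Hence both sums in (d) have upper limit at most $C(\mathbb E\phi_m+1/m)$ in norm, with $C$ independent of $m$. Let $m\to\infty$. □

For the rest of this subsection we fix a path in this event. In case (I), the event is chosen so that the series (4.3) converge for all integers $\rho\geq 1$.

**Lemma 4.3.** *Let $u\in X$ and $x_k,z_k\in X_\rho$, and put $q_k=2\|g_k\|^2+17\rho^2$. Then*

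$$\|y_k-u\|^2\le\|x_k-u\|^2-2\lambda_k\langle x_k-z_k+g_k,x_k-u\rangle+\lambda_k^2q_k,\tag{4.4}$$

$$\begin{aligned}\|y_k-u\|^2+\|w_k-u\|^2\le{}&V_k(u)-2\lambda_k\|x_k-z_k\|^2-2\lambda_k\langle g_k,x_k-u\rangle\\&-2\lambda_k\gamma_kh_u(z_k)+\lambda_k^2q_k.\end{aligned}\tag{4.5}$$

*For every admissible sequence and every bounded sequence $u_i\in X^*$,*

$$V_{l_i}(u_i)\le V_{k_i}(u_i)-2D(I_i)+o(1).\tag{4.6}$$

*Under Assumption 3.3, for each integer $\rho\ge1$ and each $u\in X^*$ there are numbers $\alpha_k\to0$ and a convergent series $\sum_k\nu_k$ such that*

$$V_{k+1}(u)\le V_k(u)-2\lambda_k\|x_k-z_k\|^2-2\lambda_k\gamma_k\big(h_u(z_k)-\alpha_k\big)+\nu_k\tag{4.7}$$

*whenever $x_k,z_k\in X_\rho$ and step $k$ is not a restart.*

*Proof.* We have

$$\|y_k-u\|\le\|x_k-u-\lambda_k(x_k-z_k+g_k)\|,$$
$$w_k-u=z_k-u+\lambda_k\big(x_k-z_k+\gamma_k(x_0-z_k)\big).$$

Expand the squares. The coefficients of $\lambda_k^2$ are at most $2\|g_k\|^2+8\rho^2$ and $9\rho^2$, respectively. This proves (4.4) and (4.5).

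Along an admissible sequence, Lemma 4.2(a),(b) give

$$\sum_{j\in I_i}\lambda_j^2q_j\to0.\tag{4.8}$$

Sum (4.5) over $I_i$ with $u=u_i$ and write $g_j=F(x_j)+\epsilon_j$. Then (4.6) follows from Assumption 3.1(iii), Lemma 4.2(d), (4.8) and $\gamma_j\to0$.

For (4.7), write $g_k=F(x_k)+e_k+b_k$ in (4.5) and use Assumption 3.1(iii) again. The terms $\chi_k(-2\lambda_k\langle e_k,x_k-u\rangle+\lambda_k^2q_k)$ form a convergent series by (4.3), and we put them in $\nu_k$. By (3.2) and (4.2), the bias contributes at most $2C\lambda_k\psi(\tau_k)$, where $C$ depends on $\rho$ and $u$. Under (R1), take $\alpha_k=C\psi(\tau_k)/\gamma_k$ for large $k$ and put the finitely many earlier bias terms in $\nu_k$. Under (R2), put all bias terms in $\nu_k$. □

The following lemma replaces the usual Lipschitz estimate of the residual.

**Lemma 4.4.** *Let $I_i=[k_i,l_i)$ be $\rho$-admissible, with $\liminf_i\Lambda(I_i)>0$ and $D(I_i)\to0$. Then there is $\bar x\in X^*$ such that, along a subsequence,*

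$$\max_{k_i\le j\le l_i}\big(\|x_j-\bar x\|+\|z_j-\bar x\|\big)\to0.\tag{4.9}$$

*Proof.* Pass to a subsequence along which

$$z_{k_i}\to\bar x\in X,\qquad\Lambda(I_i)\to t>0,\qquad\frac1{\Lambda(I_i)}\sum_{j\in I_i}\lambda_jF(x_j)\to v.$$

By the Cauchy–Schwarz inequality,

$$\sum_{j\in I_i}\lambda_j\|x_j-z_j\|\le\sqrt{\Lambda(I_i)D(I_i)}\to0.\tag{4.10}$$

Step 3 of the algorithm and $\gamma_j\to0$ now give $\max_{k_i\le j\le l_i}\|z_j-\bar x\|\to0$. Consequently $\sum_{j\in I_i}\lambda_j\|x_j-\bar x\|\to0$.

Fix $\theta\in(0,t/3)$. For large $i$, every $m$ with $k_i\le m\le l_i$ is an endpoint of a window $J\subset I_i$ with $\theta\le\Lambda(J)\le2\theta$. Lemma 4.2(c) gives $\|x_m-\bar x\|\le\|x_j-\bar x\|+2\theta\kappa_\rho+o(1)$ for $j\in J$. Averaging over $J$ with weights $\lambda_j$ yields

$$\max_{k_i\le m\le l_i}\|x_m-\bar x\|\le\frac1\theta\sum_{j\in I_i}\lambda_j\|x_j-\bar x\|+2\theta\kappa_\rho+o(1).$$

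Letting $i\to\infty$ and then $\theta\to0$ proves (4.9).

For each $\varepsilon>0$ and all large $i$, the vectors $F(x_j)$, $j\in I_i$, lie in the closed convex set $T(\bar x)+\varepsilon\mathbb B$. Hence $v\in T(\bar x)$.

Finally, fix $u\in X$ and sum (4.4) over $I_i$. By Lemma 4.2(d), (4.8) and (4.10),

$$2\sum_{j\in I_i}\lambda_j\langle F(x_j),x_j-u\rangle\le\|x_{k_i}-u\|^2-\|x_{l_i}-u\|^2+o(1).$$

By (4.9), the limit of this inequality is $2t\langle v,\bar x-u\rangle\le0$. Since $u$ was arbitrary, $\bar x\in X^*$. □

**Lemma 4.5.** *If $X^*$ is bounded or Assumption 3.3 holds, there are only finitely many restarts.*

*Proof.* Fix $u\in X^*$ and put $U_k=\sqrt{V_k(u)}$. Choose $a>0$ with $a^2>3\|x_0-u\|^2+3$. If $X^*$ is bounded, require also $a^2>2\sup_{x\in X^*}\|x-u\|^2$. Take an integer $\rho\ge\|x_0-u\|+a+1$. Then $U_k\le a+1$ implies $x_k,z_k\in X_\rho$.

Suppose there are infinitely many restarts, so that $R_k\to\infty$. Along the indices with $U_k\le a+1$, the right side of (4.1) tends to zero by Lemma 4.2(a). Hence all sufficiently late such steps are not restarts, and $U_{k+1}-U_k\to0$ along them.

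Immediately after a restart, $U_k=\sqrt2\|x_0-u\|<a$. So after each late restart there is a first index $l_i$ with $U_{l_i}>a+1$, and it is reached without a further restart. Let $k_i<l_i$ be the last index with $U_{k_i}\le a$. The steps in $[k_i,l_i)$ are not restarts and have $x_j,z_j\in X_\rho$. Moreover,

$$U_{k_i}\to a,\qquad U_{k_i+1}\to a,\qquad U_j>a\quad(k_i<j\le l_i).$$

*Suppose $X^*$ is bounded.* Put $t=1/(2\kappa_\rho)$. Let $m_i$ be the smaller of $l_i$ and the first $m$ with $\Lambda([k_i,m))\ge t$. The windows $J_i=[k_i,m_i)$ are admissible and have length at most $t+o(1)$. Lemma 4.2(c) gives $U_{m_i}\le a+\frac12+o(1)$. Thus $m_i<l_i$ and $\Lambda(J_i)\ge t$ for large $i$.

Since $U_{m_i}>U_{k_i}$, (4.6) forces $D(J_i)\to0$. Lemma 4.4 then gives $\bar x\in X^*$ with $a^2=2\|\bar x-u\|^2$, contrary to the choice of $a$.

*Suppose Assumption 3.3 holds.* We have

$$2h_u(z)\ge\|z-u\|^2-\|x_0-u\|^2,\qquad V_j(u)\le2\|x_j-z_j\|^2+3\|z_j-u\|^2.$$

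Since $\gamma_j\le1$, it follows for $k_i<j<l_i$ that

$$2\|x_j-z_j\|^2+2\gamma_jh_u(z_j)\ge\gamma_j\Big(\tfrac13V_j(u)-\|x_0-u\|^2\Big)\ge\gamma_j.$$

Once $2\alpha_j\le1$, (4.7) gives $V_{j+1}(u)\le V_j(u)+\nu_j$ for these $j$. Summing, we get $(a+1)^2<V_{l_i}(u)\le V_{k_i+1}(u)+o(1)=a^2+o(1)$, a contradiction. □

We can now prove the main theorem.

**Theorem 4.6.** *Let Assumptions 3.1 and 3.2 hold, and let $\{x_k\}$, $\{z_k\}$ be generated by Algorithm 1.*

*(a) If $X^*$ is bounded, then $\operatorname{dist}(x_k,X^*)\to0$ and $x_k-z_k\to0$ a.s. In particular, if the solution is unique, both sequences converge to it a.s.*

*(b) If Assumption 3.3 holds, then $\{x_k\}$ and $\{z_k\}$ converge a.s. to a common point of $X^*$, whether or not $X^*$ is bounded. Under (R1), this point is $\Pi_{X^*}(x_0)$.*

*Proof.* By Lemma 4.5, the restarts stop and all iterates lie in some $X_\rho$. Divide the steps after the last restart into consecutive windows $I_i=[k_i,k_{i+1})$ with $1\le\Lambda(I_i)\le\frac32$. This sequence is admissible.

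*(a)* Put $W_k=\min_{u\in X^*}V_k(u)$. Apply (4.6) with $u_i$ attaining $W_{k_i}$ to get

$$W_{k_{i+1}}\le W_{k_i}-2D(I_i)+o(1).$$

Fix $\eta>0$. There is $c>0$ such that $D(I_i)\ge c$ for all large $i$ with $W_{k_i}\ge\eta$. Otherwise Lemma 4.4 would give a subsequence of these indices along which $W_{k_i}\to0$.

Lemma 2.5, with $\Gamma_i=1$ and $r_i=0$, now yields $W_{k_i}\to0$. Applying (4.6) to initial subwindows of $I_i$ gives $W_k\to0$, which proves (a).

*(b), under (R1).* By Lemma 4.1, $u=\Pi_{X^*}(x_0)$ is well defined. Lemma 2.2 gives

$$h_u(x)=\|x-u\|^2+\langle u-x_0,x-u\rangle\ge\|x-u\|^2,\qquad x\in X^*.\tag{4.11}$$

Put

$$\Gamma_i=\sum_{j\in I_i}\lambda_j\gamma_j,\qquad\Delta_i=D(I_i)+\sum_{j\in I_i}\lambda_j\gamma_j\big(h_u(z_j)-\alpha_j\big).$$

Then $\Gamma_i\to0$ and $\sum_i\Gamma_i=\infty$. By (4.7),

$$V_{k_{i+1}}(u)\le V_{k_i}(u)-2\Delta_i+\sum_{j\in I_i}\nu_j.\tag{4.12}$$

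Fix $\eta>0$. We claim that $\Delta_i\ge\eta\Gamma_i/4$ for all large $i$ with $V_{k_i}(u)\ge\eta$. Suppose this fails along a subsequence. The numbers $h_u(z_j)-\alpha_j$ are bounded, so $D(I_i)=O(\Gamma_i)\to0$ along it. Lemma 4.4 gives a further subsequence and $\bar x\in X^*$ satisfying (4.9), and then $2\|\bar x-u\|^2\ge\eta$. By (4.11),

$$\min_{j\in I_i}\big(h_u(z_j)-\alpha_j\big)\to h_u(\bar x)\ge\eta/2.$$

Hence $\Delta_i\ge\eta\Gamma_i/4$ eventually along that subsequence, a contradiction.

By the claim, (4.12) and (4.6), Lemma 2.5 applies and gives $V_{k_i}(u)\to0$. Applying (4.6) to initial subwindows gives $V_k(u)\to0$.

*(b), under (R2).* For each $u\in X^*$, (4.7) shows that $V_k(u)+\sum_{j\ge k}\nu_j$ eventually decreases by at least $2\lambda_k\|x_k-z_k\|^2$ at step $k$. It is bounded below. Thus $V_k(u)$ converges for every $u\in X^*$, and $D(I_i)\to0$. Lemma 4.4 supplies $\bar x\in X^*$ with $V_k(\bar x)\to0$ along a subsequence, hence along the whole sequence. □

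### 4.2. Rate of convergence

For a rate we use the condition of [1, Assumption 4.7].

**Assumption 4.7.** There are $x^\star\in X^*$ and $\delta>0$ with $\langle F(y),y-x^\star\rangle\ge\delta\|y-x^\star\|^2$ for all $y\in X$.

**Theorem 4.8.** *Let Assumptions 3.1 and 4.7 hold. Let the samples be i.i.d., and suppose that, for some $p\in(1,2]$, $\sup_{x\in X_\rho}\mathbb E\|f(x,\xi)\|^p<\infty$ for every $\rho$. Put $m_k=k+3$ and $\ell_k=\log m_k$, and run Algorithm 1 with*

$$\lambda_k=\ell_k/m_k,\qquad\tau_k=\max\{1,m_k/\ell_k^4\},\qquad\gamma_k=0.$$

*Then $\|x_k-x^\star\|=O\big(k^{-(p-1)/p}\log^3k\big)$ a.s.*

*Proof.* Conditions (3.1) and (R2) hold with $\Phi(t)=t^p$, so there are a.s. finitely many restarts. Put

$$r=2-2/p,\qquad\mu=\min\{1,\delta/3\},\qquad\sigma_k=(m_k\ell_k^2)^{1/p},\qquad A_k=\{\|f(x_k,\xi_k)\|\le\sigma_k\}.$$

Fix integers $\rho$ and $K$, with $K$ so large that $\sigma_k\le\tau_k$ and $\mu\ell_k\ge1$ for $k\ge K$. For $k\ge K$, let $B_k\in\mathcal F_k$ be the event that $R_K\le\rho$ and that, for all $K\le j<k$, $A_j$ occurs and step $j$ is not a restart.

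Markov's inequality gives $\mathbb P(A_k^c\cap\{x_k\in X_\rho\})\le C/(m_k\ell_k^2)$, which is summable. By the Borel–Cantelli lemma, almost every path lies in $\bigcap_{k\ge K}B_k$ for some pair $(\rho,K)$.

Let $\tilde g_k=f(x_k,\xi_k)\mathbf 1_{A_k}$. On $B_k$,

$$\|\mathbb E_k\tilde g_k-F(x_k)\|\le C\sigma_k^{1-p},\qquad\mathbb E_k\|\tilde g_k\|^2\le C\sigma_k^{2-p}.$$

Write $V_k=V_k(x^\star)$. Let $\tilde V_{k+1}\ge0$ be the left side of (4.5) with $u=x^\star$, computed with $\tilde g_k$ in place of $g_k$. It equals $V_{k+1}$ on $B_{k+1}$. Inequality (4.5) is valid for any vector in place of $g_k$. So Assumption 4.7 and Young's inequality give, on $B_k$,

$$\begin{aligned}\mathbb E_k\tilde V_{k+1}&\le V_k-2\lambda_k\|x_k-z_k\|^2-\delta\lambda_k\|x_k-x^\star\|^2+C\lambda_k\sigma_k^{2-2p}+C\lambda_k^2\sigma_k^{2-p}\\&\le(1-\mu\lambda_k)V_k+C\ell_k^4m_k^{-1-r}.\end{aligned}$$

The second line uses $V_k\le2\|x_k-z_k\|^2+3\|x_k-x^\star\|^2$.

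Let $a_k=m_k^r/\ell_k^6$. Since $a_{k+1}\le(1+1/m_k)a_k$ and $\mu\lambda_k\ge1/m_k$,

$$\mathbb E_k\big[a_{k+1}V_{k+1}\mathbf 1_{B_{k+1}}\big]\le a_kV_k\mathbf 1_{B_k}+\frac C{m_k\ell_k^2}.$$

By Lemma 2.3, $a_kV_k\mathbf 1_{B_k}$ is a.s. bounded. There are countably many pairs $(\rho,K)$, so $V_k=O(k^{-r}\log^6k)$ a.s. □

Here $k$ is also the number of samples. The linear rate of [1, Theorem 4.8] uses geometrically growing batches, and its root-mean-square bound decays no faster than $N^{-1/2}$ in the total number $N$ of samples.

### 4.3. Sharpness of the assumptions

We now allow arbitrary methods, and let them observe each entire sample operator.

Let $\mathcal E$ be a separable Banach space of continuous maps $X\to\mathbb R^n$ in which norm convergence implies uniform convergence on bounded sets. Examples are the affine maps, and $C(X;\mathbb R^n)$ for compact $X$. The samples are i.i.d. elements of $\mathcal E$, and $f(x,\xi)=\xi(x)$.

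A *method* is a sequence of Borel functions $\hat x_k=\hat x_k(\zeta,\xi_0,\dots,\xi_{k-1})\in\mathbb R^n$, where $\zeta$ is an independent uniform seed. This includes algorithms with finite adaptive batches: at time $k$, report the latest of the first $k$ iterates that can be computed from $k$ samples.

In this subsection, $\Phi:[0,\infty)\to[0,\infty)$ is nondecreasing and *not* superlinear:

$$c_0:=\liminf_{t\to\infty}\Phi(t)/t<\infty.$$

Put $c=c_0+2$ and $\varpi(\xi)=1+\|\xi\|_{\mathcal E}+\Phi(\|\xi\|_{\mathcal E})$. Let $\mathcal P$ be the set of Borel laws on $\mathcal E$ that integrate $\varpi$, and let $\mathcal P_F$ consist of those with mean $F$. For $\Phi=0$, $\mathcal P$ is the set of all integrable laws. Every law in $\mathcal P$ satisfies Assumption 3.2(I).

Give $\mathcal P$ the complete metric

$$d(P,Q)=\int\varpi\,d|P-Q|.$$

It dominates both the total variation distance and the distance between the means. Thus each $\mathcal P_F$ is a nonempty complete metric space.

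**Lemma 4.9.** *For $F,G\in\mathcal E$ and $Q\in\mathcal P_G$, there are $Q_j\in\mathcal P_F$ that converge to $Q$ in total variation and satisfy $d(Q_j,Q)\le c\|F-G\|_{\mathcal E}$.*

*Proof.* We may assume $F\ne G$. Choose $t_j\to\infty$ with $t_j>\|F\|_{\mathcal E}$ and $\Phi(t_j)/t_j\to c_0$. Choose $a_j\ge1$ so that $u_j=G+a_j(F-G)$ has norm $t_j$. Then $a_j\to\infty$ and $t_j/a_j\to\|F-G\|_{\mathcal E}$.

The mixture $Q_j=(1-1/a_j)Q+(1/a_j)\delta_{u_j}$ has mean $F$ and converges to $Q$ in total variation. Also,

$$d(Q_j,Q)\le\frac{\int\varpi\,dQ+1+t_j+\Phi(t_j)}{a_j}\to(1+c_0)\|F-G\|_{\mathcal E}.$$

Discarding finitely many terms completes the proof. □

**Lemma 4.10.** *Fix a method, $F\in\mathcal E$ and a bounded Borel function $\varphi:\mathbb R^n\to\mathbb R$. Put $p_k(Q)=\mathbb E_Q\varphi(\hat x_k)$. Suppose that $p(P)=\lim_kp_k(P)$ exists for every $P\in\mathcal P_F$. Then, for all $P$ in a residual subset of $\mathcal P_F$,*

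$$\limsup_{k\to\infty}|p_k(Q)-p(P)|\to0\qquad\text{as }d(Q,P)\to0,\ Q\in\mathcal P.\tag{4.13}$$

Note that $Q$ in (4.13) need not have mean $F$.

*Proof.* Each $p_k$ depends on finitely many samples, so it is continuous in total variation. Therefore

$$C_{N,\varepsilon}=\{Q\in\mathcal P:|p_k(Q)-p_N(Q)|\le\varepsilon\ \ \forall k\ge N\}$$

is closed in $\mathcal P$ for total variation, and hence for $d$. For fixed $\varepsilon>0$, these sets cover $\mathcal P_F$. By Baire's theorem, the union $O_\varepsilon$ over $N$ of the relative interiors of $C_{N,\varepsilon}\cap\mathcal P_F$ is open and dense in $\mathcal P_F$.

Let $P\in O_\varepsilon$. Choose $N$ and $r>0$ so that every law in $\mathcal P_F$ at distance less than $r$ from $P$ belongs to $C_{N,\varepsilon}$. Take any $Q\in\mathcal P$ with $d(P,Q)<r/(1+c)$. The laws $Q_j\in\mathcal P_F$ of Lemma 4.9 satisfy $d(Q_j,P)\le(1+c)d(P,Q)<r$. They therefore belong to $C_{N,\varepsilon}$, and so does their total variation limit $Q$. Hence

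$$\limsup_k|p_k(Q)-p(P)|\le2\varepsilon+|p_N(Q)-p_N(P)|.$$

Since $p_N$ is continuous, (4.13) holds on $\bigcap_{m\ge1}O_{1/m}$. □

**Theorem 4.11.** *Let $\Theta\subset\mathcal E$ be a nonempty family of operators satisfying Assumption 3.1 with $T=\{F\}$, and let $X^*(F)$ denote their solution sets. The following are equivalent.*

*(i) There is a continuous $s:\Theta\to\mathbb R^n$ with $s(F)\in X^*(F)$ for all $F\in\Theta$.*

*(ii) Some method converges a.s. to an $X^*(F)$-valued random variable, for every $F\in\Theta$ and every $P\in\mathcal P_F$.*

*(iii) Statement (ii) holds with convergence in distribution.*

*Proof.* *(i)⇒(ii).* Let $F_1,F_2,\dots$ be dense in $\Theta$. Let $\hat F_k$ be the first of $F_1,\dots,F_k$ that is nearest to the sample mean $\bar\xi_k$. The strong law for integrable i.i.d. elements of a separable Banach space [23] gives $\bar\xi_k\to F$ a.s. Hence $\hat F_k\to F$ and $s(\hat F_k)\to s(F)$ a.s.

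*(ii)⇒(iii)* is immediate.

*(iii)⇒(i).* For $P$ with mean in $\Theta$, let $\mu_P$ be the limiting law of the method. For each open ball $B\subset\mathbb R^n$ with rational centre and radius, put $\varphi_B(x)=\operatorname{dist}(x,\mathbb R^n\setminus B)$. This function is bounded and continuous, and $\int\varphi_B\,d\mu_P>0$ exactly when $\mu_P(B)>0$.

By Lemma 4.10 and Baire's theorem, for each $F\in\Theta$ there is a dense set $\mathcal G_F\subset\mathcal P_F$ on which (4.13) holds for all $\varphi_B$. Define

$$S(F)=\bigcup_{P\in\mathcal G_F}\operatorname{supp}\mu_P.$$

This is a nonempty subset of $X^*(F)$.

Suppose a rational ball $B$ meets $S(F)$, and choose $P\in\mathcal G_F$ with $\mu_P(B)>0$. By (4.13), there is $r>0$ such that $\mu_Q(B)>0$ whenever $Q$ has mean in $\Theta$ and $d(P,Q)<r$. Let $G\in\Theta$ satisfy $c\|G-F\|_{\mathcal E}<r$. By Lemma 4.9, the open $d$-ball of radius $r$ about $P$ meets $\mathcal P_G$. It therefore meets the dense subset $\mathcal G_G$, and so $B$ meets $S(G)$.

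The rational balls form a base, so Lemma 2.4 applies. It gives a continuous $s$ with $s(F)\in\overline{\operatorname{conv}}\,S(F)$. This set lies in $X^*(F)$ by Lemma 4.1. □

**Corollary 4.12.**

*(a) Let $X=[0,1]$ and $f(x,\xi)=\xi\in\mathbb R$. If $\Phi$ is nondecreasing and $\Phi(t)/t\not\to\infty$, no method converges to a solution, even in distribution, for all laws with $\mathbb E[|\xi|+\Phi(|\xi|)]<\infty$.*

*(b) Let $X=\mathbb R^2$. No method achieves $\operatorname{dist}(\hat x_k,X^*)\to0$ in probability for all integrable random affine operators whose mean is monotone and has a zero.*

*Proof.* (a) The solution set is $\{0\}$ when $\mathbb E\xi>0$ and $\{1\}$ when $\mathbb E\xi<0$. There is no continuous selection, so Theorem 4.11 applies.

(b) Take $\Phi=0$. Let $F_0(x)=(x^{(1)},0)$, whose solution set is the line $x^{(1)}=0$. For $t>0$, put $v_t=(1,t)^\top$, $u_t=(1,-1/t)^\top$ and

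$$F_t(x)=(v_tv_t^\top+t^2I)(x-u_t)=(v_tv_t^\top+t^2I)x-t^2u_t.$$

Each $F_t$ is monotone with unique zero $u_t$, and $F_t\to F_0$ as $t\to0$.

Suppose such a method exists, and take $\varphi(x)=\min\{1,|x^{(1)}|\}$. Then $p_k\to0$ on $\mathcal P_{F_0}$ and $p_k\to1$ on $\mathcal P_{F_t}$ for $t>0$. By Lemma 4.9, every $P\in\mathcal P_{F_0}$ is a $d$-limit of laws in $\mathcal P_{F_t}$ as $t\to0$. Thus (4.13) fails at every $P\in\mathcal P_{F_0}$, contradicting Lemma 4.10. □

Part (a) shows that the moment condition in Theorem 4.6(b) is sharp, and that Theorem 4.6(a) cannot be upgraded to convergence to a point. Every integrable variable has some finite superlinear moment, so part (a) also shows that no single method serves all superlinear $\Phi$. Part (b) shows that boundedness of $X^*$ cannot be dropped from Theorem 4.6(a).

## 5. Applications

**Example 5.1** (Bandwidth allocation). The model of [1, Example 5.3] has

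$$X=\{x\ge0:Mx\le b\},\qquad f(x,\xi)=-\Big(\frac{\xi^{(r)}}{1+x^{(r)}}\Big)_r+2\Upsilon M^\top Mx,$$

where $M$ is the link–route incidence matrix, $b\ge0$ lists the capacities and $\Upsilon\ge0$. Every route uses a link, so $X$ is compact. If the weights $\xi^{(r)}$ are integrable with positive means, then

$$\langle F(x)-F(y),x-y\rangle\ge\sum_r\frac{\mathbb E[\xi^{(r)}]\,(x^{(r)}-y^{(r)})^2}{(1+x^{(r)})(1+y^{(r)})}.$$

So $F$ is strongly monotone on $X$, and there is a unique solution. By Theorem 4.6(a), Algorithm 1 with $\lambda_k=1/(k+2)$ converges to it a.s. for every stationary ergodic sequence of such weights. Infinite variance and long-range dependence are both allowed.

**Example 5.2** (A rough rotational field). On $X=\mathbb R^3$, let

$$f(x,\xi)=a(x)\,(x^{(2)},-x^{(1)},0)+\xi,$$

where $a$ is any positive continuous function. Let the samples be i.i.d. and centred, with $\mathbb E\,\Phi(\|\xi\|)<\infty$ for $\Phi(t)=t\log^\alpha(e+t)$ and some $\alpha>0$. The mean operator is a positive scalar function times a monotone map, hence pseudomonotone. Its solution set is the third coordinate axis. With the fixed parameters of Remark 3.4, $x_k\to(0,0,x_0^{(3)})$ a.s., however rough or fast-growing $a$ is.

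**Example 5.3** (Nonsmooth saddle problems). Let $L$ be finite and convex–concave on $\mathbb R^{n_1}\times\mathbb R^{n_2}$, with a saddle point on a closed convex product $X=X_1\times X_2$. The map $T=\partial_1L\times\partial_2(-L)$ is monotone and satisfies the conditions of Assumption 3.1(ii) [24], and $X^*$ is the set of saddle points. For unbiased stochastic subgradients satisfying Assumption 3.3 with (R1), the last iterate converges a.s. to the saddle point nearest to $x_0$.

## 6. Conclusion

One sample and one projection per step suffice for almost sure convergence on pseudomonotone SVIs, without Lipschitz continuity, growth conditions or finite variance. Integrability gives convergence to a bounded solution set, also for ergodic data. With independent data, any prescribed superlinear moment gives convergence to the nearest solution. Under first moments alone, a family of problems admits convergence to a point exactly when its solution map has a continuous selection. The convergence proof uses finite dimensionality, and we obtain a rate only under Assumption 4.7.
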